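\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Sig}{\mathcal{N}}
\newcommand{\Words}{\mathfrak{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tw}{\tilde w}
\newcommand{\tz}{\tilde z}
\newcommand{\step}[1]{\par\smallskip\underline{\itshape Step #1}.}

\title[Locating the pirates from one track]{Locating the pirates from the track of one commercial ship in a multi-agent model of maritime crime}
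\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Orlando's model of maritime crime, a commercial ship is deflected by the average of the repulsions exerted by finitely many diffusing pirate ships. We ask what its track reveals about them. We assume that the repulsion kernel is either isotropic and smooth on a dense open set of radii, or central, repulsive, smooth, vanishing at infinity, and analytic inside its support. We prove that the exact track of one ship, on an arbitrarily short time interval in which congestion does not stop it, determines the number and the positions of all the pirates in the largest open region where the kernel is nowhere affine. Only the kernel and the diffusion coefficient need to be known. With at least two pirates and no congestion, no larger open region has this property. As a consequence, if the ships are never stopped, sampled feedback on these positions can be replaced by feedback on the tracks. The reconstruction can fail in the mean-field limit.
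\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Models of populations that pursue and avoid each other have been applied to maritime piracy, both at the level of densities \cite{CGS} and at the level of individual ships \cite{Orl}. In the model of Orlando \cite{Orl}, $N$ commercial ships steer away from $M$ pirate ships, the pirates move stochastically, and $L$ coast guard ships are controlled so as to reduce dangerous contacts. The controls are deterministic, so the coast guard acts without seeing the pirates. The limit $M\to+\infty$ is proposed there as a description suited to pirates whose locations are unknown. Commercial ships, however, do not hide.

In this paper we ask whether the pirates can be located from the track of a commercial ship. The $n$-th commercial ship obeys
\begin{equation}\label{eq:intro}
\frac{\dd X_n}{\dd t}(t)=v^N_n(X(t))\Big(\mathbf r(X_n(t))+\frac1M\sum_{m=1}^M K(X_n(t)-Y_m(t))\Big),
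\end{equation}
where $Y_1,\dots,Y_M$ are the pirates, $K$ is the repulsion kernel, $\mathbf r$ is the route, and $v^N_n$ accounts for congestion. At each time, \eqref{eq:intro} gives two equations for $2M$ unknown coordinates, each driven by its own Brownian motion. An observer of one ship does not even know $M$ or the congestion factor.

Nevertheless, the pirates can be located exactly. Let $\V$ be the largest open set in which $K$ is nowhere affine. We treat two classes of kernels, described in Section~\ref{sec:model}. The first consists of the isotropic kernels $K(w)=h(|w|)w/|w|$ with $h$ smooth on a dense open set. The second consists of the smooth kernels $K(w)=H(w)w$, with $H\ge0$, that vanish at infinity and are analytic inside their support. For every such kernel we prove that, if $v^N_n(X)>0$ on $[s,t]$, then almost surely the track $X_n|_{[s,t]}$ determines
\begin{equation}\label{eq:rho}
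\rho_n(t):=\sum_{m\,:\,X_n(t)-Y_m(t)\in\V}\delta_{Y_m(t)},
\end{equation}
see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. The reconstruction uses only $K$ and the diffusion coefficient of the pirates. For $K(w)=e^{-|w|^2}w$, for instance, an arbitrarily short piece of one track gives the position of every pirate, however many there are.

The idea that quadratic variations reveal a hidden state is well established. It appears in the study of filtrations of Brownian functionals \cite{Yor,GR}, in singular filtering \cite{JL,CKX}, and recently in a model of radar sea clutter \cite{CD}. The closest work is that of Clark and Crisan \cite{CC}. They characterize the $C^2$ maps whose running observation identifies a diffusion through an asymmetry condition, which for analytic maps is the absence of Euclidean symmetries. For $M\ge2$ our observation map $(w_1,\dots,w_M)\mapsto\sum_mK(w_m)$ violates this condition, since it is invariant under permutations. The question here is whether anything is lost besides the labels. In general it is: pirates in a region where $K$ is affine or quadratic can be moved continuously without affecting the track (Proposition~\ref{prop:sharp} and Remark~\ref{rmk:quadratic}). We show that nothing else is lost in $\V$ for any kernel of the two classes, with no genericity assumption. We do so although the dimension of the hidden process is unknown and the observation has an unknown time-dependent gain. To our knowledge, this is not covered by earlier results.

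The proof is pathwise. By iterating quadratic covariations, the track yields, up to powers of the gain, the sums $\sum_m g(X_n-Y_m)$, where $g$ is generated from the components of $K$ by the operation $\Gamma(f,g)=\nabla f\cdot\nabla g$. These functions need not form an algebra under multiplication, so the usual moment argument is not available. (Polynomial algebras closed under both operations arise in \cite{MR}.) In Section~\ref{sec:prelim} we observe that $\Gamma$ alone produces the expressions $D^qg(\nabla f_1,\dots,\nabla f_q)$. In Section~\ref{sec:separation} we use them in place of products to eliminate all the pirates but one, in the spirit of the proof of the Darmois--Skitovich theorem \cite{KLR}. What survives of each pirate is a linear space that we call its signature. We then show that the evolution of the signature determines the position, in Section~\ref{sec:iso} for the first class of kernels and in Section~\ref{sec:aniso} for the second.

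In Section~\ref{sec:last} we draw a consequence for feedback control. We also prove that $\V$ cannot be enlarged when $M\ge2$ and there is no congestion, and that the reconstruction can fail in the mean-field limit. All the results concern exact observation in continuous time. We make no claim of stability under noise or discrete sampling of the track.

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Basic notation}
Time intervals are compact and have positive length. To \emph{shrink} an interval means to replace it by a subinterval. Smooth means $C^\infty$ and analytic means real-analytic. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. We write $\partial_a=a\cdot\nabla$ and $\Gamma(f,g)=\nabla f\cdot\nabla g$, and we regard $D^qg$ as a symmetric $q$-linear form. The restriction of a measure $\mu$ to a set $E$ is $\mu|_E$. A constant $\kappa>0$ is fixed throughout.

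\subsection{Pathwise quadratic covariation}
Following F\"ollmer \cite{Fol}, for continuous functions $f,g$ we set
\[
[f,g]_s^t:=\lim_{k\to+\infty}\sum_{s\le t_j<t_{j+1}\le t}\big(f(t_{j+1})-f(t_j)\big)\big(g(t_{j+1})-g(t_j)\big),\qquad t_j=j2^{-k},
\]
when the limit exists. We call a continuous curve $w\colon J\to\R^d$ \emph{diffusive} if
\[
[w^i,w^l]_s^t=2\kappa\,\delta_{il}(t-s)\quad\text{for all }s<t\text{ in }J\text{ and all }i,l.
\]
By polarization and monotonicity, it suffices to check this for $s,t$ in a countable dense set containing the endpoints of $J$. If $W$ is a Brownian motion, then $\sqrt{2\kappa}\,W$ is a.s.\ diffusive by L\'evy's theorem. Adding a Lipschitz curve preserves the property.

\begin{lemma}\label{lem:cov}
Let $w\colon J\to\R^d$ be diffusive.
\begin{enumerate}
\item[(a)] Let $\zeta$ be a Lipschitz curve and let $F_1,F_2$ be smooth near the image of $(\zeta,w)$. Then
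\[
[F_1(\zeta,w),F_2(\zeta,w)]_s^t=2\kappa\int_s^t(\nabla_wF_1\cdot\nabla_wF_2)(\zeta(r),w(r))\,\dd r .
\]
\item[(b)] Let $F\not\equiv0$ be analytic in a connected open set containing $w(J)$. Then $F(w(t))\neq0$ for all $t$ in some subinterval of $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the standard chain rule of the pathwise calculus. A dyadic increment of $F_i(\zeta,w)$ equals $\nabla_wF_i\cdot\Delta w+o(|\Delta w|)+O(2^{-k})$, uniformly. The sums $\sum|\Delta w|^2$ are bounded, so the remainders do not contribute. One concludes by approximating $\nabla_wF_i(\zeta,w)$ uniformly by step functions.

If (b) were false, then $F(w)\equiv0$ on $J$ by continuity. By (a) with $F_1=F_2=F$, also $\nabla F(w)\equiv0$. By iteration $F$ would be flat at $w(t)$, hence identically zero.
\end{proof}

\subsection{Higher derivatives in terms of $\Gamma$}

\begin{lemma}\label{lem:T}
For every $q\ge1$ there is a universal linear combination $T_q(g;f_1,\dots,f_q)$ of iterated $\Gamma$-products, each containing each of $g,f_1,\dots,f_q$ exactly once, such that for all smooth functions
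\[
T_q(g;f_1,\dots,f_q)=D^qg(\nabla f_1,\dots,\nabla f_q).
\]
\end{lemma}

\begin{proof}
We take $T_1=\Gamma$ and argue by induction. Differentiating $D^qg(\nabla f,\dots,\nabla f)$ along $\nabla f$ and using $D^2f\,\nabla f=\frac12\nabla\Gamma(f,f)$, we get
\[
D^{q+1}g(\nabla f,\dots,\nabla f)=\Gamma\big(f,T_q(g;f,\dots,f)\big)-\frac q2\,T_q\big(g;\Gamma(f,f),f,\dots,f\big).
\]
Each product on the right contains $g$ once and $f$ exactly $q+1$ times. Polarization in $f$ gives $T_{q+1}$.
\end{proof}

\section{Description of the model and main result}\label{sec:model}

\subsubsection*{The model}
The system introduced in \cite[Section~3]{Orl} consists, on $[0,T]$, of \eqref{eq:intro} for $n=1,\dots,N$ and of
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&\dd Y_m=\Big(\frac1L\sum_{\ell=1}^LK^{\rm pg}(Y_m-Z_\ell)-\frac1N\sum_{n=1}^NK^{\rm pc}(Y_m-X_n)\Big)\dd t+\sqrt{2\kappa}\,\dd W_m,\\
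&\frac{\dd Z_\ell}{\dd t}=\frac1L\sum_{\ell'=1}^LK^{\rm gg}(Z_\ell-Z_{\ell'})+u_\ell,
\end{aligned}\right.
\end{equation}
for $m=1,\dots,M$ and $\ell=1,\dots,L$. All the ships move in $\R^2$. The kernel $K$ (denoted by $K^{\rm cp}$ in \cite{Orl}), the other kernels, and $\mathbf r$ are globally Lipschitz. The factors $v^N_n$ are Lipschitz, bounded, and nonnegative. The $W_m$ are independent planar Brownian motions, and the control $u$ takes values in a compact set $\mathcal U$. The initial data $X^0,Z^0$ are deterministic, while $Y^0$ is random. There is a unique strong solution, and it is constructed path by path \cite[Propositions~2.1 and~4.1]{Orl}.

\subsubsection*{The kernels}
We consider two assumptions on $K$. Both are instances of the form $K(w)=H(w)w$ suggested in \cite{Orl}, without requiring compact support.
\begin{itemize}
\item[(I)] $K(w)=h(|w|)w/|w|$ for $w\ne0$, where $h$ is real-valued and smooth on a dense open subset of $(0,+\infty)$.
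\item[(A)] $K(w)=H(w)w$ with $H\ge0$. Moreover, $K$ is smooth on $\R^2$, tends to zero at infinity, and is analytic in the interior of its support.
\end{itemize}
Let $\Lin$ be the open set of points near which $K$ is affine. The \emph{visible region} is
\[
\V:=\R^2\setminus\overline{\Lin}.
\]
For example, $h(r)=(1-|r-2|)_+$ satisfies (I), and $\V=\{1<|w|<3\}$. The function $H(w)=\exp(-1/(1-|w-w_0|^2))$, extended by zero outside the unit disc centered at $w_0$, satisfies (A), and $\V$ is that disc.

\subsubsection*{Histories}
We retain only the following features of the model.

\begin{definition}
A \emph{history} on an interval $J$ consists of an integer $M\ge1$, Lipschitz functions $\lambda\colon J\to(0,+\infty)$ and $c\colon J\to\R^2$, and a diffusive curve $w=(w_1,\dots,w_M)\colon J\to(\R^2)^M$. Its \emph{velocity} is
\[
V(t):=c(t)+\lambda(t)\sum_{m=1}^MK(w_m(t)).
\]
\end{definition}

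\begin{theorem}\label{thm:main}
Assume the following:
\begin{itemize}
\item $K$ satisfies {\rm(I)} or {\rm(A)};
\item $(M,\lambda,c,w)$ and $(\tilde M,\tl,\tilde c,\tw)$ are histories on $J$ with the same velocity.
\end{itemize}
Then for every $t\in J$
\begin{equation}\label{eq:main}
\sum_{m=1}^M\delta_{w_m(t)}\Big|_{\V}=\sum_{m=1}^{\tilde M}\delta_{\tw_m(t)}\Big|_{\V}.
\end{equation}
Moreover, $\lambda(t)=\tl(t)$ whenever this measure is not zero.
\end{theorem}

The proof occupies Sections~\ref{sec:separation}--\ref{sec:aniso}. We first deduce the statement about the model.

\begin{corollary}\label{cor:main}
Let $K$ satisfy {\rm(I)} or {\rm(A)} and let $0\le s<t\le T$. There is a Borel map $\mathcal R_{s,t}$ from $C^0([s,t];\R^2)$ to the finite measures on $\R^2$, depending only on $K$ and $\kappa$, with the following property. For every solution to \eqref{eq:intro}, \eqref{eq:model} and every $n$, the measure in \eqref{eq:rho} satisfies
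\[
\rho_n(t)=\mathcal R_{s,t}\big(X_n|_{[s,t]}\big)\quad\text{a.s.\ on the event }\{v^N_n(X)>0\text{ on }[s,t]\}.
\]
The exceptional null set depends only on the Brownian motions.
\end{corollary}

\begin{proof}
Suppose that $\sqrt{2\kappa}\,(W_1,\dots,W_M)$ is diffusive and that $v^N_n(X)>0$ on $[s,t]$. The curves $X$ and $Y_m-\sqrt{2\kappa}\,W_m$ are $C^1$. Hence
\[
\lambda=v^N_n(X)/M,\qquad c=v^N_n(X)\,\mathbf r(X_n),\qquad w_m=X_n-Y_m
\]
define a history on $[s,t]$, whose velocity is $\dd X_n/\dd t$.

The pairs formed by a point $x(s)\in\R^2$ and a history on $[s,t]$ make up a Borel subset $E$ of a Polish space. Let $\Phi$ assign to such a pair the track $x=x(s)+\int_s^\cdot V$, and let $\Psi$ assign the measure $\sum_{m:\,w_m(t)\in\V}\delta_{x(t)-w_m(t)}$. Both maps are Borel, and $\Psi$ is constant on the fibers of $\Phi$ by Theorem~\ref{thm:main}. For a Borel set $B$, the analytic sets $\Phi(\Psi^{-1}B)$ and $\Phi(E\setminus\Psi^{-1}B)$ are therefore disjoint. By Lusin's theorem \cite[Theorem~14.7]{Kec} they are separated by a Borel set. Thus $\Psi$ is $\sigma(\Phi)$-measurable, and the Doob--Dynkin lemma gives $\Psi=\mathcal R_{s,t}\circ\Phi$.
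\end{proof}

The condition on $v^N_n$ holds whenever the ship is seen to move with nonzero velocity. By the last assertion of the theorem, if some pirate is visible and $v^N_n(X(t))$ is known, then the track also determines the total number $M$ of pirates.

\section{Separating the pirates}\label{sec:separation}

\subsection{Quantities determined by the velocity}
We form \emph{words} from two letters $e_1,e_2$: the letters are words, and $(\sigma\tau)$ is a word if $\sigma$ and $\tau$ are. The length $|\tau|$ is the number of letters in $\tau$. On the open set where $K=(K^1,K^2)$ is smooth, we define
\[
K_{e_i}:=K^i,\qquad K_{(\sigma\tau)}:=\Gamma(K_\sigma,K_\tau),\qquad K^\lambda_\tau:=\lambda^{|\tau|}K_\tau\quad(\lambda>0).
\]
Let $\Words$ be the space of formal real linear combinations of words. We extend the product of words bilinearly and $\tau\mapsto K^\lambda_\tau$ linearly, so that $K^\lambda_{(\sigma\tau)}=\Gamma(K^\lambda_\sigma,K^\lambda_\tau)$ for all $\sigma,\tau\in\Words$. The space $\A:=\{K^\lambda_\tau:\tau\in\Words\}$ does not depend on $\lambda$ and is closed under $\Gamma$.

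On $\Lin$, words of length two give locally constant functions, so longer words give zero. By continuity, for words $\tau$,
\begin{equation}\label{eq:invisible}
K_\tau(z)=0\quad\text{if }|\tau|\ge3,\ z\notin\V,\text{ and }K\text{ is smooth near }z.
\end{equation}

We call a history \emph{smooth} if $K$ is smooth near the images of all the $w_m$. For such a history we set
\[
S_{e_i}:=V^i,\qquad S_\tau:=\sum_{m=1}^MK^\lambda_\tau(w_m)\quad\text{for words with }|\tau|\ge2.
\]
Lemma~\ref{lem:cov}(a) with $\zeta=(\lambda,c)$ gives $[S_\sigma,S_\tau]_s^t=2\kappa\int_s^tS_{(\sigma\tau)}\,\dd r$, and the integrand is continuous. By induction, two smooth histories with the same velocity on $J$ satisfy
\begin{equation}\label{eq:S}
S_\tau=\tilde S_\tau\quad\text{on }J,\text{ for every word }\tau.
\end{equation}

\subsection{Signatures}

\begin{definition}
Let $p\ge2$. A point $z$ near which $K$ is smooth is \emph{$p$-regular} if:
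\begin{itemize}
\item the vectors $\nabla g(z)$, $g\in\A$, span $\R^2$;
\item for all nonzero $a_1,\dots,a_p\in\R^2$ there is $g\in\A$ such that $\partial_{a_1}\cdots\partial_{a_p}g$ is not flat at $z$.
\end{itemize}
The \emph{signature} of such a point with gain $\lambda>0$ is
\[
\Sig(\lambda,z):=\{\tau\in\Words:\nabla K^\lambda_\tau(z)=0\}.
\]
\end{definition}

A signature has codimension two in $\Words$. Whether $\Sig(\lambda,z)=\Sig(\lambda,\tz)$ holds does not depend on the common gain $\lambda$, because multiplying each word $\tau$ by $\lambda^{|\tau|}$ defines a linear automorphism of $\Words$.

\begin{proposition}\label{prop:matching}
Assume the following:
\begin{itemize}
\item $z_1,\dots,z_P$ and $\tz_1,\dots,\tz_{\tilde P}$ are $p$-regular, with $P,\tilde P\ge0$ and $P+\tilde P\le p$;
\item the signatures $\Sig(\lambda,z_i)$ are pairwise distinct, and so are the signatures $\Sig(\tl,\tz_j)$;
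\item $\sum_iK^\lambda_\tau(z_i)=\sum_jK^{\tl}_\tau(\tz_j)$ for every word with $|\tau|\ge3$.
\end{itemize}
Then $P=\tilde P$ and the two lists of signatures coincide up to a permutation.
\end{proposition}

\begin{proof}
Otherwise one of the $P+\tilde P$ signatures, say $\Sig_1=\Sig(\lambda,z_1)$, differs from all the others. Since they have the same finite codimension, none of the others is contained in $\Sig_1$. Hence we can choose $\sigma_1,\dots,\sigma_p\in\Words\setminus\Sig_1$ so that each of the other signatures contains some $\sigma_l$.

The vectors $a_l:=\nabla K^\lambda_{\sigma_l}(z_1)$ are nonzero. By $p$-regularity there are $\tau\in\Words$, $q\ge p$, and vectors $a_{p+1},\dots,a_q$ such that
\[
D^qK^\lambda_\tau(z_1)(a_1,\dots,a_q)\neq0.
\]
Since the gradients span $\R^2$, we can write $a_l=\nabla K^\lambda_{\sigma_l}(z_1)$ also for $l>p$. Let $\omega:=T_q(\tau;\sigma_1,\dots,\sigma_q)$, computed with the product of $\Words$ in place of $\Gamma$. It is a combination of words of length at least $q+1\ge3$. By Lemma~\ref{lem:T},
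\[
K^\mu_\omega=D^qK^\mu_\tau(\nabla K^\mu_{\sigma_1},\dots,\nabla K^\mu_{\sigma_q})\quad\text{for every }\mu>0.
\]
Consider the identity $\sum_iK^\lambda_\omega(z_i)=\sum_jK^{\tl}_\omega(\tz_j)$. The term $K^\lambda_\omega(z_1)$ is not zero. Every other term vanishes, because one of the first $p$ gradients does. This is a contradiction.
\end{proof}

\subsection{Reduction to a single pirate}
We shall prove the next proposition in Section~\ref{sec:iso} under (I) and in Section~\ref{sec:aniso} under (A).

\begin{proposition}\label{prop:G}
Let $K$ satisfy {\rm(I)} or {\rm(A)} and let $p\ge2$. There is an open set $G\subset\V$ of $p$-regular points with the following properties.
\begin{enumerate}
\item[(G1)] A diffusive curve with values in $\V$ lies in $G$ during some subinterval.
\item[(G2)] If $(w_1,w_2)$ is diffusive with values in $G\times G$, then $\Sig(1,w_1(t))\neq\Sig(1,w_2(t))$ for all $t$ in some subinterval.
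\item[(G3)] Let two smooth histories on $J$ have the same velocity. If $w_1,\tw_1$ take values in $G$ and $\Sig(\lambda,w_1)=\Sig(\tl,\tw_1)$ throughout $J$, then $(\lambda,w_1)=(\tl,\tw_1)$ at some time in $J$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=M+\tilde M$ and let $G$ be given by Proposition~\ref{prop:G}. We fix an arbitrary subinterval $J'\subset J$, which we shrink finitely many times.

\step{1} (General position)
By Lemma~\ref{lem:cov}(b), the modulus of a diffusive planar curve is constant on no interval. Hence it enters every dense open set of radii. We may thus assume that both histories are smooth on $J'$; under (A) this is automatic. Since $\V$ is open, by (G1) we may assume that each of the curves $w_m,\tw_m$ lies either in $G$ throughout $J'$ or outside $\V$ throughout $J'$. We label those in $G$ as $w_1,\dots,w_P$ and $\tw_1,\dots,\tw_{\tilde P}$. By (G2), we may assume that within each list the signatures are pairwise distinct at all times in $J'$.

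\step{2} (Matching)
By \eqref{eq:invisible} and \eqref{eq:S}, Proposition~\ref{prop:matching} applies at each $t\in J'$. So $P=\tilde P$, and at each time some permutation matches the signatures. The equality $\Sig(\lambda,w_i)=\Sig(\tl,\tw_j)$ means that the vectors
\[
\big(\nabla K^\lambda_\tau(w_i),\nabla K^{\tl}_\tau(\tw_j)\big)\in\R^4,\qquad\tau\in\Words,
\]
span a space of dimension at most two. This is a closed condition on $t$. Thus $J'$ is covered by finitely many closed sets, one for each permutation, and one of them contains an interval. After shrinking and relabeling, $\Sig(\lambda,w_i)=\Sig(\tl,\tw_i)$ on $J'$ for all $i\le P$.

\step{3} (Conclusion)
We apply (G3) on every subinterval of $J'$. By continuity, $(\lambda,w_i)=(\tl,\tw_i)$ on $J'$ for all $i\le P$. Both assertions of the theorem therefore hold on a dense set of times in $J$. For $\varphi\in C_c(\V)$ the function $\sum_m\varphi(w_m(t))$ is continuous, so \eqref{eq:main} holds for all $t$. The set of times at which the measure is not zero is relatively open, so the equality $\lambda=\tl$ extends to all of it.
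\end{proof}

\section{Isotropic kernels}\label{sec:iso}

For an isotropic kernel, the signature gives the bearing of a pirate up to finitely many choices. The quadratic variation of the bearing then gives the distance.

We identify $\R^2$ with $\mathbb C$, write $w=re^{i\theta}$ and $K=K^1+iK^2=h(r)e^{i\theta}$, and extend $\Gamma$ complex-bilinearly. Gradients of complex functions are vectors in $\mathbb C^2$. A function $\phi(r)e^{ik\theta}$ is said to have \emph{frequency} $k$. For $f=\phi(r)e^{ik\theta}$ and $g=\chi(r)e^{il\theta}$ we have
\begin{equation}\label{eq:polar}
\Gamma(f,g)=\Big(\phi'\chi'-\frac{kl}{r^2}\phi\chi\Big)e^{i(k+l)\theta},\qquad
\det(\nabla f,\nabla g)=\frac ir\,(l\phi'\chi-k\phi\chi')\,e^{i(k+l)\theta}.
\end{equation}
In particular, $\A+i\A$ contains
\[
\psi:=\Gamma(K,\bar K)=(h')^2+\frac{h^2}{r^2},\qquad Q:=\Gamma(K,K)=\Big((h')^2-\frac{h^2}{r^2}\Big)e^{2i\theta}.
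\]

\begin{proof}[Proof of Proposition~\ref{prop:G} under {\rm(I)}]
The set $\V$ is rotation invariant. Consider any open annulus $\{|w|\in I\}\subset\V$, where $I\subset(0,+\infty)$ is an open interval. The function $h/r$ is constant on no subinterval of $I$. We shrink $I$ so that $h$ is smooth and nowhere zero, and we shrink it further in Steps~1 and~2. We then let $G$ be the union of the annuli obtained in this way, as the initial annulus varies. Property (G1) follows, since the modulus of a diffusive curve is not constant.

\step{1} (Derivatives of order $p$)
We claim that, after shrinking $I$, the space $\A+i\A$ contains a function equal on the annulus to $g=F(|w|^2)w^k$, with $k\in\{0,1\}$ and $F^{(p)}$ nowhere zero. Write $K=F_0(x)w$ with $x=|w|^2$. If $F_0^{(p)}\not\equiv0$, we take $g=K$. Otherwise $F_0$ is a polynomial of degree $d\ge1$, and
\[
\psi=F_0^2+(F_0+2xF_0')^2
\]
is a polynomial in $x$ of degree $2d\ge2$. If $f$ is a polynomial in $x$ of degree $j\ge2$, then $\Gamma(f,f)=4x(f')^2$ has degree $2j-1>j$. Iterating from $\psi$, we reach degree at least $p$, and the claim follows.

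Let $a_1,\dots,a_p\in\mathbb C\setminus\{0\}$. We have $\partial_a=a\,\partial_w+\bar a\,\partial_{\bar w}$, where $\partial_w$ lowers the frequency by one and $\partial_{\bar w}$ raises it by one. On each circle of the annulus, $\partial_{a_1}\cdots\partial_{a_p}g$ is thus a trigonometric polynomial whose term of highest frequency is
\[
\bar a_1\cdots\bar a_p\,F^{(p)}(|w|^2)\,w^{k+p}\neq0.
\]
A nonzero trigonometric polynomial is nowhere flat. So, at every point of the annulus, the real or the imaginary part of $g$ satisfies the second condition of $p$-regularity.

\step{2} (The signature and the bearing)
If $\psi$ is not constant on $I$, we shrink $I$ so that $\psi'\ne0$. By \eqref{eq:polar}, the determinants
\[
D_1:=\det(\nabla\psi,\nabla K),\qquad D_2:=\det(\nabla\psi,\nabla\bar K)
\]
do not vanish, and their frequencies differ by $2$.

If $\psi$ is constant on $I$, then neither $h'$ nor $Q$ vanishes on a subinterval, since $h/r$ would be constant there. We shrink $I$ so that $h'Q\ne0$. Then $D_2:=\det(\nabla K,\nabla\bar K)=-2ihh'/r\neq0$ and $\nabla Q\ne0$. After shrinking again, one of $\det(\nabla Q,\nabla K)$ and $\det(\nabla Q,\nabla\bar K)$ does not vanish, and we call it $D_1$.

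In both cases $D_2\neq0$ shows that the gradients of $\A$ span $\R^2$, so the points of the annulus are $p$-regular. Moreover, wherever the quotient is defined,
\begin{equation}\label{eq:ratio}
D_1/D_2=\gamma(r)e^{ij\theta},\qquad\text{with }\gamma\text{ real and }j\in\{1,2,3\}.
\end{equation}

Now let $z$ be in the annulus, let $\tz\in G$, and suppose that $\Sig(\lambda,z)=\Sig(\tl,\tz)$. Two linear surjections onto $\R^2$ with the same kernel differ by an invertible matrix. So there is a real invertible $B$ with $\nabla K^{\tl}_\tau(\tz)=B\nabla K^\lambda_\tau(z)$ for all $\tau$. Each of $K,\bar K,\psi,Q$ is a combination of words of a single length. Hence $D_i(\tz)$ is a positive multiple of $(\det B)D_i(z)$. By \eqref{eq:ratio}, $e^{ij(\arg z-\arg\tz)}$ is real. We have proved that, for $z,\tz\in G$,
\begin{equation}\label{eq:bearing}
\Sig(\lambda,z)=\Sig(\tl,\tz)\quad\Longrightarrow\quad\arg z-\arg\tz\in\tfrac\pi6\mathbb Z.
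\end{equation}
Property (G2) follows from \eqref{eq:bearing} and Lemma~\ref{lem:cov}(b), applied to the polynomial $\mathrm{Im}\big((z_1\bar z_2)^6\big)$.

\step{3} (From the bearing to the position)
In the setting of (G3), we shrink $J$ so that $\theta$ has a smooth branch near the image of $w_1$ and one near the image of $\tw_1$. By \eqref{eq:bearing} and continuity, $\theta(w_1)-\theta(\tw_1)$ is constant. These two functions therefore have the same quadratic variation, and the same covariation with the common velocity $V$. Since $\Gamma(\theta,\theta)=r^{-2}$ and $\Gamma(\theta,K)=ir^{-2}K$, Lemma~\ref{lem:cov}(a) gives
\[
|w_1|=|\tw_1|,\qquad\lambda K(w_1)=\tl K(\tw_1).
\]
As $h\ne0$ on $G$, we obtain $\lambda w_1=\tl\tw_1$. Hence $\lambda=\tl$ and $w_1=\tw_1$.
\end{proof}

\section{Anisotropic kernels}\label{sec:aniso}

In this section we assume (A), and $U$ denotes the interior of the support of $K$. The kernel is flat at every point outside $U$. Consequently, for each connected component $U_0$ of $U$, the function $K_0:=K\mathbf 1_{U_0}$ is smooth on $\R^2$. It is not identically zero and it vanishes at infinity.

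\subsection{Nondegeneracy of the kernel}

\begin{lemma}\label{lem:A}
The following hold.
\begin{enumerate}
\item[(a)] For $p\ge1$ and nonzero $a_1,\dots,a_p$, the map $\partial_{a_1}\cdots\partial_{a_p}K$ is flat at no point of $U$. In particular, $\V=U$.
\item[(b)] The function $\det DK$ vanishes identically on no component of $U$.
\item[(c)] Let $\varphi$ be an isometry of $\R^2$, let $z,\varphi(z)\in U$, and let $\lambda,\tl>0$. If $D(\lambda K-\tl K\circ\varphi)$ is flat at $z$, then $\varphi$ is the identity and $\lambda=\tl$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, by analyticity, $\partial_{a_1}\cdots\partial_{a_p}K_0=0$ on $\R^2$ for some component. With $\Delta_af:=f(\cdot+a)-f$, integration gives $\Delta_{t_1a_1}\cdots\Delta_{t_pa_p}K_0=0$ for all $t_1,\dots,t_p$. Letting these tend to infinity one at a time, we get $K_0=0$, a contradiction. Hence $U\cap\Lin=\emptyset$. Since $\Lin$ contains the complement of the support, $\V=U$.

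(b) Since $K(w)$ is parallel to $w$, in polar coordinates $\det DK=(2r)^{-1}\partial_r|K|^2$. If this vanished on $U_0$, then $|K_0|$ would be constant along rays, hence zero.

(c) The function $\Phi:=\lambda K-\tl K\circ\varphi$ is constant on the component $\Omega$ of $U\cap\varphi^{-1}(U)$ containing $z$. If $\Omega=\R^2$, the constant is zero by the decay of $K$. Otherwise let $z_*\in\partial\Omega$. One of the points $z_*,\varphi(z_*)$ is outside $U$, and $DK$ is flat there. Since $D\Phi$ is flat at $z_*$, the map $DK$ is flat at the other point too. By (a) both points are outside $U$, so again the constant is $\Phi(z_*)=0$.

Since $H\ge0$, it follows that $\varphi(w)$ is a positive multiple of $w$ on the nonempty open set $\Omega\cap\{K\ne0\}$. The polynomial $\det(w,\varphi(w))$ then vanishes identically, which forces $\varphi=\pm\mathrm{id}$. Positivity gives $\varphi=\mathrm{id}$, and then $\lambda=\tl$.
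\end{proof}

\subsection{Functions of the signature}
We set $G:=\{z\in U:\det DK(z)\ne0\}$. For each word $\tau$, we define analytic functions $\alpha^1_\tau,\alpha^2_\tau$ on $G$ by
\[
\nabla K_\tau=\alpha^1_\tau\nabla K^1+\alpha^2_\tau\nabla K^2.
\]
An element $\tau-b_1e_1-b_2e_2$ belongs to $\Sig(\lambda,z)$ if and only if $b_i=\lambda^{|\tau|-1}\alpha^i_\tau(z)$. Therefore
\begin{equation}\label{eq:alpha}
\Sig(\lambda,z)=\Sig(\tl,\tz)\quad\Longrightarrow\quad\lambda^{|\tau|-1}\alpha^i_\tau(z)=\tl^{|\tau|-1}\alpha^i_\tau(\tz).
\end{equation}

We generate a family $\B$ of analytic functions on $G$, each listed with a weight, by three rules:
\begin{itemize}
\item $\alpha^i_\tau\in\B$, with weight $|\tau|-1$;
\item if $\beta\in\B$ has weight $j$ and $\tau$ is a word, then $\Gamma(\beta,K_\tau)\in\B$, with weight $j+|\tau|$;
\item if $\beta_1,\beta_2\in\B$ have weights $j_1,j_2$, then $\Gamma(\beta_1,\beta_2)\in\B$, with weight $j_1+j_2$.
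\end{itemize}

\begin{lemma}\label{lem:B}
In every open disc contained in $G$, some $\alpha^i_\tau$ is not constant, and $\det(\nabla\beta_1,\nabla\beta_2)\not\equiv0$ for some $\beta_1,\beta_2\in\B$.
\end{lemma}

\begin{proof}
\step{1} (A nonconstant function)
Suppose that all the $\alpha^i_\tau$ are constant in the disc. Then every $K_\tau$ is an affine function of $K$ in the disc and, by analyticity, in the component $U_0$ of $U$ containing it. In particular, for $\xi\in\R^2$,
\[
|\nabla(\xi\cdot K)|^2=b(\xi)\cdot K+\gamma(\xi)\quad\text{in }U_0,
\]
where $b$ and $\gamma$ are homogeneous quadratic in $\xi$. The odd function $\det(\xi,b(\xi))$ vanishes at some unit vector $\xi$. Then $f:=\xi\cdot K$ is not constant in $U_0$ and satisfies there $|\nabla f|^2=\mu f+\gamma$, with constants $\mu,\gamma$.

We have $\gamma=0$. If $U_0\neq\R^2$, this is seen at a boundary point, where $f$ is flat. If $U_0=\R^2$, then $|\nabla f|^2\to\gamma$ at infinity. If $\gamma$ were positive, $f$ would increase by at least $\sqrt\gamma/2$ along gradient lines of unit length far from the origin, contrary to its decay.

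Since $f$ vanishes on $\partial U_0$ and at infinity, it attains a nonzero extremum in $U_0$. This gives $\mu=0$, so $f$ is constant, a contradiction.

\step{2} (Two independent functions)
Suppose that the gradients of all the elements of $\B$ are pairwise parallel in the disc. By Step~1, $\nabla\beta_0(z_0)\ne0$ for some $\beta_0\in\B$ and some $z_0$ in the disc. In a neighborhood of $z_0$, every element of $\B$ is a function of $\beta_0$. This applies to $|\nabla\beta_0|^2$, so there is a function $x$ of $\beta_0$ with $|\nabla x|=1$ and $x(z_0)=0$. It also applies to $\Gamma(\beta_0,K_\tau)$, so $\Gamma(x,g)$ is a function of $x$ for every $g\in\A$.

Locally, $x$ is the signed distance from the curve $\{x=0\}$. Let $y$ be the arc length of this curve and $k(y)$ its signed curvature. In the normal coordinates $(x,y)$ the Euclidean metric is $\dd x^2+(1+xk(y))^2\dd y^2$. For $g\in\A$, the derivative $\partial_xg=\Gamma(x,g)$ depends only on $x$, so $g=a(x)+b(y)$. Then
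\[
\Gamma(g,g)=a'(x)^2+\frac{b'(y)^2}{(1+xk(y))^2}.
\]
This function is in $\A$ too, so its $x$-derivative depends only on $x$. That is, $k(b')^2(1+xk)^{-3}$ does not depend on $y$. Taking its value and its $x$-derivative at $x=0$, we find that
\begin{equation}\label{eq:curv}
k(b')^2\ \text{ and }\ k^2(b')^2\ \text{ are constant, for every }g\in\A.
\end{equation}

If $k\equiv0$, the coordinates are Cartesian and $\partial_x\partial_yK=0$, contrary to Lemma~\ref{lem:A}(a). Otherwise we restrict $y$ to an interval where $k\ne0$. Since $\det DK\neq0$, a component of $K$ has $b'\not\equiv0$ there. By \eqref{eq:curv}, $k$ is constant, and then $b'$ is constant for both components of $K$. Thus the curve is a circular arc. A small shift of $y$ is a nontrivial rotation, and locally it changes $K$ by an additive constant. This contradicts Lemma~\ref{lem:A}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G} under {\rm(A)}]
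By Lemma~\ref{lem:A}(a), the points of $G$ are $p$-regular for every $p$. Property (G1) follows from Lemmas~\ref{lem:A}(b) and~\ref{lem:cov}(b). For (G2), we choose $\alpha^i_\tau$ not constant on the component of $G$ containing the image of $w_1$. We apply Lemma~\ref{lem:cov}(b) to $\alpha^i_\tau(z_1)-\alpha^i_\tau(z_2)$ and conclude by \eqref{eq:alpha}. It remains to prove (G3).

\step{1} (Identities for one pirate)
We claim that, for every $\beta\in\B$ of weight $j$,
\begin{equation}\label{eq:individual}
\lambda^j\beta(w_1)=\tl^j\beta(\tw_1)\quad\text{on }J.
\end{equation}
For $\beta=\alpha^i_\tau$ this is \eqref{eq:alpha}. By Lemma~\ref{lem:cov}(a),
\begin{align*}
[\lambda^j\beta(w_1),S_\tau]_s^t&=2\kappa\int_s^t\lambda^{j+|\tau|}\,\Gamma(\beta,K_\tau)(w_1)\,\dd r,\\
[\lambda^{j_1}\beta_1(w_1),\lambda^{j_2}\beta_2(w_1)]_s^t&=2\kappa\int_s^t\lambda^{j_1+j_2}\,\Gamma(\beta_1,\beta_2)(w_1)\,\dd r .
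\end{align*}
Note that the other pirates do not appear in the first integral. The same formulas hold for the second history, so the claim follows by induction from \eqref{eq:S}.

\step{2} (An isometry)
By Lemmas~\ref{lem:B} and~\ref{lem:cov}(b), there are $t\in J$ and $\beta_1,\beta_2\in\B$, of weights $j_1,j_2$, whose gradients are independent at $z:=w_1(t)$. We set $\tz:=\tw_1(t)$, evaluate $\lambda,\tl$ at $t$, and let
\[
\xi_i:=\lambda^{j_i}\nabla\beta_i(z),\qquad\tilde\xi_i:=\tl^{j_i}\nabla\beta_i(\tz).
\]
By \eqref{eq:individual} for $\Gamma(\beta_i,\beta_l)$, the two pairs have the same Gram matrix. So $\tilde\xi_i=O\xi_i$ for an orthogonal matrix $O$.

For $q\ge1$, the function $T_q(K^l;\beta_{i_1},\dots,\beta_{i_q})$ is a linear combination of elements of $\B$ of weight $1+j_{i_1}+\dots+j_{i_q}$. By \eqref{eq:individual} and Lemma~\ref{lem:T},
\[
\lambda D^qK(z)(\xi_{i_1},\dots,\xi_{i_q})=\tl D^qK(\tz)(O\xi_{i_1},\dots,O\xi_{i_q}).
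\]
Since $\xi_1,\xi_2$ form a basis, Lemma~\ref{lem:A}(c) applies to $\varphi(w)=\tz+O(w-z)$. We conclude that $z=\tz$ and $\lambda=\tl$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Feedback controls and limits of the reconstruction}\label{sec:last}

\subsection{Feedback controls}
Suppose that each commercial ship carries a radar reporting the measure $\rho_n$. A \emph{radar strategy} consists of times $0=t_0<\dots<t_k=T$ and, for each $j<k$, a Borel rule. The rule selects the control in $L^2((t_j,t_{j+1});\mathcal U)$ from $X|_{[0,t_j]}$ and from the measures $\rho_n(t_i)$, with $1\le i\le j$ and $1\le n\le N$. A \emph{tracking strategy} is a radar strategy that does not use these measures. For either kind, the system is solved path by path on successive intervals.

\begin{proposition}
Let $K$ satisfy {\rm(I)} or {\rm(A)} and let all the $v^N_n$ be strictly positive. Every radar strategy produces a.s.\ the same control and the same trajectories as some tracking strategy. In particular, any expected cost of the control and the trajectories has the same infimum over the two classes.
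\end{proposition}

\begin{proof}
In each rule we replace $\rho_n(t_i)$ by $\mathcal R_{0,t_i}(X_n|_{[0,t_i]})$. The maps and the null set in Corollary~\ref{cor:main} do not depend on the control. By induction on $j$, the two strategies a.s.\ give the same control and the same solution on $[0,t_j]$.
\end{proof}

\subsection{Optimality of the visible region}
Every open set not contained in $\V$ contains a disc lying in $\Lin$. The next result thus shows that $\V$ cannot be replaced by a larger open set, even for an observer who knows the whole model and the whole track.

\begin{proposition}\label{prop:sharp}
Assume the following:
\begin{itemize}
\item $M\ge2$ and $v^N_n$ is constant;
\item $Y^0$ is independent of the Brownian motions and $u$ is deterministic;
\item $D\subset\Lin$ is an open disc and $t\in(0,T)$.
\end{itemize}
Then $\sum_m\delta_{X_n(t)-Y_m(t)}|_D$ is not a.s.\ equal to any Borel function of $X_n|_{[0,T]}$.
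\end{proposition}

\begin{proof}
\step{1} (Change of measure)
Let $w_m=X_n-Y_m$. Then $\dd w=b\,\dd s-\sqrt{2\kappa}\,\dd W$, and Gr\"onwall's inequality gives
\[
|b(s)|\le C\Big(1+|Y^0|+\sup_{r\le s}|W(r)|\Big).
\]
Conditionally on $Y^0$, the drift $b$ is a progressively measurable functional of $W$ with linear growth. For such drifts the Girsanov density is a martingale \cite[Corollary~3.5.16]{KS}. So, under an equivalent probability, $(w-w(0))/\sqrt{2\kappa}$ is a Brownian motion independent of $w(0)$. We work under this probability.

\step{2} (An undetectable displacement)
Let $D$ have radius $2\varepsilon$, and let $D'$ be the concentric disc of radius $\varepsilon$. We choose an interval $J\subset(0,T)$ with $t$ in its interior, and a smooth $\gamma\colon[0,T]\to\R^2$ supported in $J$, with $|\gamma|<\varepsilon$ and $\gamma(t)\ne0$. We set
\[
\tw:=(w_1+\gamma,w_2-\gamma,w_3,\dots,w_M).
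\]
The event $E$ that $w_1$ and $w_2$ stay in $D'$ during $J$ has positive probability. Since $K$ is affine on $D$, on $E$ the paths $\sum_mK(w_m)$ and $\sum_mK(\tw_m)$ coincide.

Since $v^N_n$ is constant, \eqref{eq:intro} expresses $X_n$ as a Borel function of the path $\sum_mK(w_m)$. If the statement were false, $\sum_m\delta_{w_m(t)}|_D$ would a.s.\ be a Borel function of this path. By the Cameron--Martin theorem, the same relation would hold a.s.\ for $\tw$. Hence, a.s.\ on $E$,
\[
\delta_{w_1(t)+\gamma(t)}+\delta_{w_2(t)-\gamma(t)}=\delta_{w_1(t)}+\delta_{w_2(t)}.
\]
This forces $w_2(t)-w_1(t)=\gamma(t)$, which has probability zero.
\end{proof}

\begin{remark}\label{rmk:quadratic}
Analyticity cannot simply be dropped from (A). Let $H\ge0$ be smooth and compactly supported, and let it be affine and not constant on an open disc $D$. Then $K$ is a polynomial of degree two on $D$, and $D\subset\V$. Consider a history with three pirates at distinct points of $D$ throughout $J$. Let $R\in SO(3)$ be a small nontrivial rotation about $(1,1,1)$, and set $\tw_m=\sum_lR_{ml}w_l$. The curve $\tw$ is diffusive and its three points stay in $D$. The sums $\sum_mw_m$ and $\sum_mw_m\otimes w_m$ are unchanged, so the velocity is too, but \eqref{eq:main} fails. This is the invariance behind the additivity of squared Bessel processes \cite{SW}.
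\end{remark}

\subsection{The mean-field limit}
In the limit $M\to+\infty$ studied in \cite[Section~7]{Orl}, the average in \eqref{eq:intro} becomes $K*\bar\mu^{\rm p}(t)(\bar X_n(t))$, where $\bar\mu^{\rm p}(t)$ is the law of a typical pirate. The track need not determine this law.

Indeed, take $N=1$, $v^1_1\equiv1$, $\mathbf r=K^{\rm pg}=K^{\rm pc}=0$, $X^0_1=0$, and $K(w)=e^{-|w|^2}w$. Then $\bar\mu^{\rm p}$ solves the heat equation. If its initial datum is invariant under $y\mapsto-y$, so is $\bar\mu^{\rm p}(t)$, and $K*\bar\mu^{\rm p}(t)(0)=0$ because $K$ is odd. All these initial laws give the same track $\bar X_1\equiv0$. With the same coefficients and any finite $M$, we have $\V=\R^2$, and Corollary~\ref{cor:main} locates every pirate.

\end{document}
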